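# A Lifted Double Projection Algorithm for Variational Inequalities with an Unknown Affine Minty Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We replace the Minty condition in the convergence theory of double projection methods by the inequality $\langle f(y),y-\varphi(y)\rangle\ge0$. Here $\varphi$ is an unknown affine map that has a unique fixed point and leaves large truncations of the feasible set invariant. Constant maps give the Minty condition, and expanding maps are allowed. For continuous $f$, the whole sequence generated by our algorithm converges to a solution. If $f$ is Hölder continuous, residual $\varepsilon$ is reached with a number of evaluations polynomial in the dimension, $\log(1/\varepsilon)$, the reciprocal Hölder exponent, and logarithmic bounds on $f$ and on the conditioning of $\varphi$. A randomized version converges almost surely. In the Hölder case, with high probability, it also needs only polynomially many real arithmetic operations and convex subproblems.

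## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:C\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),y-x^*\rangle\ge0\qquad\forall y\in C. \tag{1}$$

We write $\mathrm{SOL}(C,f)$ for its solution set, $\Pi_C$ for the projection onto $C$, and $\mathbb B$ for the closed unit ball. A *Minty solution* is a point $x^*\in C$ with

$$\langle f(y),y-x^*\rangle\ge0\qquad\forall y\in C. \tag{2}$$

The double projection method of Solodov and Svaiter [1] uses one projection and a line search to construct a halfspace $H_k$. It then sets $x^{k+1}=\Pi_{C\cap H_k}(x^k)$. Zheng [2, Theorem 10] proved convergence for a three-parameter family of such halfspaces, assuming that solutions exist and that all of them satisfy (2). Ye and He [3] showed that one Minty solution suffices if all halfspaces are retained. Burachik and Díaz Millán [4] extended this to point-to-set mappings by projecting a fixed initial point.

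For compact $C$ and Lipschitz $f$, Anagnostides, Farina, Sandholm and Zhang [5] compute an $\varepsilon$-solution in polynomial time whenever a Minty solution exists. They also treat a range of weak Minty problems, and positive player weights in harmonic and two-player games. Some structure is needed for such a bound, since general Lipschitz problems require exponentially many evaluations [6].

Condition (2) is easily destroyed. For a system of equations, changing the sign of one equation can be enough. We use a condition that, for equations, survives every invertible linear change of the equations or the unknowns.

We discard the case where $C$ is a point. After passing to the affine hull of $C$, translating and dilating, we assume throughout that $\mathbb B\subset C$. Let $L$ be the lineality space of $C$, let $P$ be the orthogonal projector onto $L^\perp$, and put

$$C_R=\{y\in C:\|Py\|\le R\},\qquad R\ge1 .$$

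**Condition (A).** There is an affine map $\varphi^*(y)=B^*y+c^*$ such that

- (A1) $I-B^*$ is nonsingular;
- (A2) $\varphi^*(C_R)\subset C_R$ for all sufficiently large $R$;
- (A3) $\langle f(y),y-\varphi^*(y)\rangle\ge0$ for all $y\in C$.

We call $\varphi^*$ an *affine Minty map*. A Minty solution $x^*$ gives the constant map $\varphi^*\equiv x^*$, so the hypotheses of [2, Theorem 10] and of [3] imply (A). For compact $C$, (A2) says only that $\varphi^*(C)\subset C$. For $C=\mathbb R^n$ it is vacuous, and (A) becomes

$$\langle f(y),A(y-x^*)\rangle\ge0\qquad\forall y\in\mathbb R^n \tag{3}$$

for some $x^*$ and some nonsingular matrix $A$. This matrix need not be symmetric or definite.

We give one algorithm, which receives no information about $\varphi^*$ or the regularity of $f$. Under (A) and continuity, its whole sequence converges to a solution (Theorem 11). Under (A) and Hölder continuity, it has polynomial complexity (Theorem 12). To our knowledge, no polynomial bound was known even for (3) with Lipschitz $f$.

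Several ingredients come from earlier work.

- For finite games, (A3) corresponds to Myerson's dual vectors [7].
- Learning a linear map and acting at its fixed point is the scheme of [8]; see [9] for variational inequalities.
- Lemma 1 is a version with a margin of the semi-separation idea of [10].
- Making ellipsoid cuts strict by an extragradient step comes from [5], and projecting a fixed anchor comes from [4].
- Cutting planes over diagonal preconditioners were used for minimization in [11].

The main new difficulty is that (A1) is not a convex constraint. The identity map always satisfies (A2) and (A3), and a cutting plane method can stall at such degenerate maps. We avoid them through an anti-concentration estimate for the determinant.

Section 2 contains the preliminary lemmas. Section 3 states the algorithm and proves convergence, and Section 4 bounds its cost. Examples and concluding comments follow in Sections 5 and 6.

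## 2. Preliminaries

The residual $r(x)=x-\Pi_C(x-f(x))$ is continuous and vanishes exactly on $\mathrm{SOL}(C,f)$. The projection inequality gives

$$\langle f(x),r(x)\rangle\ge\|r(x)\|^2\qquad\forall x\in C. \tag{4}$$

Let $V$ be the space of affine maps $\varphi(y)=By+c$ with $BL\subset L$. We give it the Euclidean norm $\|\varphi\|^2=\|B\|_F^2+\|c\|^2$. Its dimension $N$ satisfies $2\le N\le n^2+n$. Put

$$\Delta(\varphi)=|\det(I-B)|,\qquad Q=(32N^2)^n.$$

An affine Minty map belongs to $V$. Indeed, $c^*+B^*L\subset C$ by (A2), so $B^*L\subset L$. Its *size* $m^*$ is the least integer $m\ge0$ such that

$$\|\varphi^*\|\le2^m,\qquad \Delta(\varphi^*)\ge2^{-m},\qquad \varphi^*(C_R)\subset C_R\quad\forall R\ge2^m .$$

For $y\in C$ and $w\ne0$, define the *cut*

$$\ell_{y,w}(\psi)=\frac{\langle w,y-\psi(y)\rangle}{\|w\|(1+\|y\|)},\qquad\psi\in V .$$

It is a nonconstant, $1$-Lipschitz affine function on $V$. We say that $\psi$ *satisfies* a cut $\ell$ if $\ell(\psi)\ge0$.

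Given $\varphi\in V$ and $t>0$ such that $A_t=(1+t)I-B$ is nonsingular, put $y_t(z)=A_t^{-1}(c+tz)$. Then

$$y_t(z)-\varphi(y_t(z))=t\,(z-y_t(z)). \tag{5}$$

**Lemma 1.** *Let $D=C_S$ with $S\ge1$, let $z+\delta\mathbb B\subset D$, and suppose that $y=y_t(z)\notin D$. Put $h=y-\Pi_D(y)$ and $w=A_t^{-T}h$. Let $v$ maximize $\langle w,\cdot\rangle$ over the compact set $D\cap L^\perp$. Then*

$$\ell_{v,w}(\varphi)\le-\frac{t\delta}{1+S},$$

*and every $\psi\in V$ with $\psi(D)\subset D$ satisfies $\ell_{v,w}$.*

*Proof.* Since $D+L=D$, we have $h\perp L$. Since $A_tL=L$, also $w\perp L$. Hence $v$ maximizes $\langle w,\cdot\rangle$ over all of $D$. This proves the last assertion and gives $\langle w,v-z\rangle\ge\delta\|w\|$.

Moreover, $v-\varphi(v)+t(v-z)=A_t(v-y)$. Therefore

$$\langle w,v-\varphi(v)\rangle+t\langle w,v-z\rangle=\langle h,v-y\rangle\le0 .$$

The claim follows because $\|v\|\le S$. ∎

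For an ellipsoid $E\subset V$, let $E'$ be $E$ shrunk about its center by the factor $1/(2N)$.

**Lemma 2.** *Let $H$ be a halfspace whose boundary meets $E'$. With $O(N^2)$ arithmetic operations, including square roots, one can compute an ellipsoid that contains $E\cap H$ and has volume at most $e^{-1/(8(N+1))}\operatorname{vol}E$.*

*Proof.* Use the shallow-cut update [12] with depth $\alpha=-1/(2N)$. Its volume ratio is

$$\Big(\frac{N^2(1-\alpha^2)}{N^2-1}\Big)^{\frac{N-1}2}\frac{N(1-\alpha)}{N+1}
=\Big(1+\frac{3}{4(N^2-1)}\Big)^{\frac{N-1}2}\Big(1-\frac1{2(N+1)}\Big).$$

Now apply $1+u\le e^u$ to both factors. ∎

**Lemma 3.** *If $\varphi$ is uniformly distributed in $E'$, then $\Delta(\varphi)\ge Q^{-1}\max_E\Delta$ with probability at least $1/2$.*

*Proof.* The function $\Delta$ is the absolute value of a polynomial of degree at most $n$. Chebyshev's growth bound, applied on lines through the center, gives $\max_E\Delta\le(4N)^n\max_{E'}\Delta$.

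The Brudnyi–Ganzburg inequality [13] states that, for a polynomial $q$ of degree at most $n$, a convex body $U\subset\mathbb R^N$ and a measurable set $G\subset U$ of positive volume,

$$\max_U|q|\le\Big(\frac{4N\operatorname{vol}U}{\operatorname{vol}G}\Big)^n\sup_G|q| .$$

Let $\mu$ be a median of $\Delta$ on $E'$. Taking $U=E'$ and $G=\{\psi\in E':\Delta(\psi)\le\mu\}$ yields $\max_{E'}\Delta\le(8N)^n\mu$. Thus $\mu\ge Q^{-1}\max_E\Delta$. ∎

## 3. The Lifted Double Projection Algorithm and Convergence Analysis

The algorithm maintains an iteration counter $k\ge1$, a *level* $m\ge0$, and a finite store of cuts. The current values of $k$ and $m$ determine

$$R=2^m,\qquad s=\frac1{3Q(R+2)^n},\qquad\varepsilon=2^{-k},\qquad\tau=2^{-k}s .$$

A map $\varphi\in V$ is *regular* if $\|\varphi\|\le R+2$ and the least singular value of $I-B$ is at least $s$. For such a map and $0<t\le\tau$, we have $\|A_t^{-1}\|\le2/s$.

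The first procedure is the line search. It returns either an approximate solution or a cut.

**Procedure 4** (input: a regular map $\varphi$). For $t=\tau,\tau/2,\tau/4,\dots$, carry out the following steps.

(a) Put $x=y_t(0)$. If $x\notin C_R$, return the cut of Lemma 1 with $D=C_R$, $z=0$, $\delta=1$.

(b) If $\|r(x)\|\le\varepsilon$, return the point $x$.

(c) Put
$$d=\frac{r(x)}{\max\{1,\|r(x)\|\}},\qquad z=(1-t)(x-d),\qquad y=y_t(z).$$
If $y\notin C_{R+1}$, return the cut of Lemma 1 with $D=C_{R+1}$, $\delta=t$.

(d) If $\langle f(y),y-z\rangle\ge\varepsilon^2/2$, return the cut $\ell_{y,f(y)}$.

The second procedure searches the ball of center $a$ and radius $\rho$ in $V$. A call is either *local*, or *global*; in a global call $a=0$ and $\rho=R$. Global calls select a point of $E'$ by one of two rules, fixed in advance.

- **Rule D.** Maximize $\Delta$ over $E'$. This needs no values of $f$.
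- **Rule R.** Fix $p\in(0,1)$. At the $j$th selection of the whole run, draw $\lceil\log_2(j(j+1)/p)\rceil$ independent uniform points of $E'$. Take one with the largest $\Delta$.

**Procedure 5** (input: $a,\rho$). Let $E$ be the ball of center $a$ and radius $\rho+1$, and let $b=1$. Repeat the following steps.

(a) In a local call, let $\varphi$ be the center of $E$. In a global call, select $\varphi\in E'$ by the chosen rule, and *fail* if $\Delta(\varphi)<1/(QR)$.

(b) Use the first alternative that applies.

- If $\|\varphi-a\|>\rho+\tau$, put $\ell(\psi)=\rho-\langle\psi-a,\varphi-a\rangle/\|\varphi-a\|$.
- If a stored cut has value less than $-\tau$ at $\varphi$, let $\ell$ be that cut.
- Otherwise run Procedure 4. If it returns a point $x$, *succeed* with output $(\varphi,x)$. If it returns a cut, call it $\ell$ and store it.

(c) Put $b:=\min\{b,-\ell(\varphi)\}$. Update $E$ by Lemma 2 with $H=\{\psi:\ell(\psi)\ge\ell(\varphi)\}$. *Fail* if the new ellipsoid has smaller volume than a ball of radius $b$.

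**Algorithm 6.** Start with $k=1$, $m=0$, an empty store, and no anchor.

*Step 1.* If there is an anchor $a$, make a local call with center $a$ and radius $s$, and go to Step 3 if it succeeds. In all other cases go to Step 2.

*Step 2.* Make a global call. If it fails, increase $m$ by one, empty the store, and repeat this step. If it succeeds, denote its output by $(\varphi^k,x^k)$, make $\varphi^k$ the anchor, and go to Step 4.

*Step 3.* Put $\rho_-=0$ and $\rho_+=s$. Repeat the following $k$ times: make a local call with center $a$ and radius $\rho=(\rho_-+\rho_+)/2$; set $\rho_+=\rho$ on success and $\rho_-=\rho$ on failure. Let $(\varphi^k,x^k)$ be the output of the last successful call.

*Step 4.* Increase $k$ by one and go to Step 1.

**Remark 7.** The two projections of the classical method are still present. The first defines $r(x)$ and hence the search direction. The second takes place in $V$: Step 3 approximately projects the anchor onto the intersection of the stored halfspaces. For a constant map $\psi\equiv u$, the inequality $\ell_{y,f(y)}(\psi)\ge0$ is the halfspace $\langle f(y),u-y\rangle\le0$ of [1].

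For the analysis, put

$$X=\frac{2(R+2)}s,\qquad W=\frac{3(X+1)}s,\qquad Y=C\cap(2X+1)\mathbb B .$$

Let $F\ge1$ bound $\|f\|$ on the compact set $Y$, and let $\omega$ be the modulus of continuity of $f$ on $Y$. Choose $\bar t\in(0,\tau]$ such that

$$\omega(W\bar t)+FW\bar t\le\frac{\varepsilon^2}2,\qquad\text{and put}\qquad\beta=\frac{\bar t^{\,2}\varepsilon^2}{8F(X+1)}\le\tau. \tag{6}$$

The algorithm does not use these quantities.

**Lemma 8.** *For every regular $\varphi$, Procedure 4 stops with $t\ge\bar t/2$. A returned cut $\ell$ has $\ell(\varphi)\le-\beta$. If (A) holds and $m\ge m^*$, then $\varphi^*$ satisfies this cut.*

*Proof.* Lemma 1 applies in (a) because $\mathbb B\subset C_R$. In (c), the point $x-d$ lies on the segment from $x$ to $x-r(x)$, so it belongs to $C_{R+1}$. By convexity $z+t\mathbb B\subset C_{R+1}$, and Lemma 1 applies again.

Suppose that (d) is reached. From $\|A_t^{-1}\|\le2/s$ we obtain

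$$\|x\|\le X,\qquad\|z\|\le X+1,\qquad\|y-x\|=t\|A_t^{-1}z\|\le\frac{2t(X+1)}s .$$

Since $t\le s/2$, both $x$ and $y$ lie in $Y$. Write

$$y-z=d+e,\qquad e=(y-x)+t(x-d).$$

Then $\|y-x\|\le Wt$ and $\|e\|\le Wt$. As $\|r(x)\|>\varepsilon$, inequality (4) gives $\langle f(x),d\rangle\ge\varepsilon^2$. Hence

$$\langle f(y),y-z\rangle\ge\varepsilon^2-\omega(Wt)-FWt .$$

By (6), the test in (d) is passed whenever $t\le\bar t$. Thus the procedure stops with $t\ge\bar t/2$.

By Lemma 1 and (5), the cuts returned in (a), (c) and (d) have values at $\varphi$ at most

$$-\frac t{R+1},\qquad-\frac{t^2}{R+2},\qquad-\frac{t\varepsilon^2}{4F(X+1)},$$

respectively. Each of these is at most $-\beta$.

Finally, let $m\ge m^*$. Then $\varphi^*$ satisfies the first two kinds of cuts by (A2) and Lemma 1, and the third kind by (A3). ∎

**Lemma 9.** *Consider a call of Procedure 5 made by Algorithm 6. Let $Z$ be the set of maps within distance $\rho$ of $a$ that satisfy all cuts in the store when the call ends.*

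1. *Procedure 4 is applied only to regular maps.*
2. *The call ends after at most $1+8N(N+1)\log((\rho+1)/\beta)$ passes.*
3. *Every ellipsoid of the call contains $Z$. If the call fails in (c), then $Z=\emptyset$.*

*Proof.* In a global call, a map passed to Procedure 4 has $\|\varphi\|\le R+1$ and $\Delta(\varphi)\ge1/(QR)$. Thus $\|I-B\|\le R+2$, and the least singular value of $I-B$ is at least

$$\frac1{QR(R+2)^{n-1}}\ge3s .$$

In a local call, the anchor is such a map from the current level, and $\|\varphi-a\|\le s+\tau\le2s\le1$. This proves (1).

By Lemma 8 and $\beta\le\tau$, we always have $b\ge\beta$. Lemma 2 then gives (2).

Let $\psi_0\in Z$. We claim that $E$ always contains the ball of radius $b$ about $\psi_0$. This holds initially. Each function $\ell$ used in (c) is $1$-Lipschitz and nonnegative at $\psi_0$. So if $\|\psi-\psi_0\|\le b$ for the updated $b$, then

$$\ell(\psi)\ge-b\ge\ell(\varphi).$$

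The claim is therefore preserved by each update, and (3) follows. ∎

**Lemma 10.** *Suppose that (A) holds. Under Rule D, the level never exceeds $m^*$. Under Rule R, the level is almost surely bounded, and with probability at least $1-p$ it never exceeds $m^*$.*

*Proof.* Call a selection *bad* if $\Delta(\varphi)<Q^{-1}\max_E\Delta$. By Lemma 3, Rule D makes no bad selection.

Under Rule R, the $j$th selection is bad with conditional probability at most $p/(j(j+1))$. The expected number of bad selections is therefore at most $p$. So this number is almost surely finite, and it is zero with probability at least $1-p$.

Consider a global call at a level $m\ge m^*$. All stored cuts were generated at this level, so $\varphi^*\in Z$ by Lemma 8. By Lemma 9, the call cannot fail in (c), and all its ellipsoids satisfy

$$\max_E\Delta\ge\Delta(\varphi^*)\ge1/R .$$

It can thus fail in (a) only through a bad selection. Consequently the level never exceeds $m^*$ plus the number of bad selections. ∎

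**Theorem 11.** *Let $f$ be continuous and let (A) hold. Then Algorithm 6 generates an infinite sequence $\{x^k\}\subset C$ with $\|r(x^k)\|\le2^{-k}$, and this sequence converges to a solution of $\mathrm{VI}(C,f)$. Under Rule D this always holds. Under Rule R it holds almost surely.*

*Proof.* By Lemma 10, it suffices to consider a run in which the level is bounded. Every iteration is then finite by Lemma 9. The residual bound is the stopping test in Procedure 4(b).

For large $k$ the level is constant, and so are $R$ and $s$. Write $\tau_k=2^{-k}s$. Let $K\subset V$ be the closed convex set of maps that satisfy every cut ever stored at the final level.

For large $k$ the maps $\varphi^k$ are regular at this level, so they form a bounded sequence. If $\ell$ is one of the cuts defining $K$, then Procedure 5(b) ensures $\ell(\varphi^k)\ge-\tau_k$ for all large $k$. Thus all cluster points of $\{\varphi^k\}$ lie in $K$. In particular,

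$$K\ne\emptyset,\qquad\operatorname{dist}(\varphi^k,K)\to0. \tag{7}$$

By Lemma 9(3), a failed local call at the final level, with center $a$ and radius $\rho$, implies

$$\operatorname{dist}(a,K)>\rho. \tag{8}$$

An anchor is replaced only after a failed local call of radius $s$. If the anchor were replaced infinitely often, (8) would give infinitely many indices $k$ with $\operatorname{dist}(\varphi^k,K)>s$. This contradicts (7). Hence the anchor is eventually a fixed map $a$, and all later iterates come from Step 3.

At the end of Step 3 we have $\rho_+-\rho_-=\tau_k$. Also $\rho_-\le\operatorname{dist}(a,K)$, either because $\rho_-=0$ or by (8). The last successful call had radius $\rho_+$, so

$$\|\varphi^k-a\|\le\rho_++\tau_k\le\operatorname{dist}(a,K)+2\tau_k .$$

Together with (7), this shows that the only cluster point of $\{\varphi^k\}$ is $\bar\varphi=\Pi_K(a)$. Therefore $\varphi^k\to\bar\varphi$, and $\bar\varphi$ is regular.

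Write $\varphi^k(y)=B_ky+c_k$ and $\bar\varphi(y)=\bar By+\bar c$. By Procedure 4(a), there are $t_k\in(0,\tau_k]$ such that

$$x^k=((1+t_k)I-B_k)^{-1}c_k\longrightarrow\bar x=(I-\bar B)^{-1}\bar c .$$

Since $C$ is closed and $r$ is continuous, $\bar x\in C$ and $r(\bar x)=0$. ∎

## 4. Complexity Analysis

An *oracle call* means an evaluation of $f$, a projection onto $C$ or onto a set $C_S$, or a linear maximization over a set $C_S\cap L^\perp$. Let $Y_*$ be the set $Y$ at level $m^*$. The logarithm of its defining radius $2X+1$ is $O(nm^*+n\log(2n))$.

**Theorem 12.** *Let $f$ be continuous and let (A) hold with a map of size $m^*$. Suppose that, for some $\Lambda\ge1$ and $\theta\in(0,1]$,*

$$\|f(x)\|\le\Lambda,\qquad\|f(x)-f(y)\|\le\Lambda\|x-y\|^\theta\qquad\forall x,y\in Y_* .$$

*For $k\ge1$, put*

$$T=\frac{k+nm^*+n\log(2n)+\log\Lambda}{\theta}.$$

*Under Rule D, Algorithm 6 computes $x^1,\dots,x^k$, and so reaches residual at most $2^{-k}$, with*

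$$O\big((k^2+m^*)\,n^4\,T^2\big) \tag{9}$$

*oracle calls. The implied constant is absolute.*

*Under Rule R, with probability at least $1-p$, the bound (9) holds for all $k$. On the same event, the numbers of real arithmetic operations and random samples are polynomial in $n$, $T$ and $\log(2/p)$.*

*Proof.* By Lemma 10, we may assume that the level never exceeds $m^*$. Then $Y\subset Y_*$ at every level used. Moreover $\log(1/s)$, $\log X$ and $\log W$ are all $O(nm^*+n\log(2n))$.

In (6) we may take $F=\Lambda$ and

$$\bar t=\min\Big\{\tau,\ \frac1W\Big(\frac{\varepsilon^2}{4\Lambda}\Big)^{1/\theta}\Big\}.$$

Indeed, $W\bar t\le1$, so $\omega(W\bar t)+\Lambda W\bar t\le2\Lambda(W\bar t)^\theta\le\varepsilon^2/2$. Hence $\log(1/\bar t)$ and $\log(1/\beta)$ are $O(T)$ throughout the first $k$ iterations.

By Lemma 8, Procedure 4 tries $O(T)$ values of $t$, each at the cost of $O(1)$ oracle calls. By Lemma 9, Procedure 5 makes $O(N^2T)=O(n^4T)$ passes.

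Iteration $j$ makes at most $j+1$ local calls and at most one successful global call. The whole run has at most $m^*$ failed global calls. Thus Procedure 5 is called $O(k^2+m^*)$ times, and (9) follows.

Each pass stores at most one cut, so the store has polynomial size. Under Rule R, the remaining work in a pass consists of scanning the store, solving $O(T)$ linear systems, updating an ellipsoid, and computing the determinants of the sampled maps. All of these take polynomially many operations. ∎

**Remark 13.** Suppose that $f$ is $\theta$-Hölder on all of $C$ with constant $\Lambda_0\ge1$, and that $\|f(0)\|\le\Lambda_0$. Then $\Lambda=\Lambda_0(2X+2)$, with $X$ taken at level $m^*$, is admissible. So (9) holds with $\Lambda_0$ in place of $\Lambda$.

For compact $C$, the projection inequality gives

$$\max_{y\in C}\langle f(x),x-y\rangle\le(\|f(x)\|+\operatorname{diam}C)\,\|r(x)\|.$$

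Theorem 12 therefore also controls the gap used in [5].

## 5. Examples

**Example 14** (equations in unknown coordinates). Let $C=\mathbb R^n$ and $f(y)=M\,G(Uy)$. Here $M$ and $U$ are unknown nonsingular matrices, and $G$ is continuous with a Minty solution $u^*$. Then (3) holds with $A=M^{-T}U$ and $x^*=U^{-1}u^*$. Conversely, (3) says that $A^Tf$ has a Minty solution. So (A) describes exactly the equations obtained from Minty problems by invertible linear changes of equations and unknowns.

Scale $A$ to have operator norm one, and let $\kappa$ be its condition number. The map $\varphi^*(y)=y-A(y-x^*)$ has size

$$m^*=O\big(n\log\kappa+\log(2n+\|x^*\|)\big).$$

Thus (9) is polynomial in $\log\kappa$.

This class contains the gradient of every $C^1$ function that has a saddle point and is convex–concave in some unknown linear coordinates. Neither the coordinates nor their division into minimizing and maximizing variables has to be known.

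**Example 15** (expanding maps are needed). Let $C=\mathbb R^2$ and $f(y)=Jy$, where $J=\operatorname{diag}(1,-1)$. Condition (3) holds with $A=J$. The only solution is $0$, and it is not a Minty solution. Started at $(0,1)$, the methods of [1, 2, 3] remain on the second axis and move away from $0$.

If (3) holds for any nonsingular $A$, then $JA$ is nonsingular and has a positive semidefinite symmetric part. Hence $\det(JA)>0$ and $\det A<0$. It follows that $B^*=I-A$ has a real eigenvalue greater than one. So no affine Minty map of this problem is nonexpansive in any norm.

**Example 16** (constrained problems). Let $C=C^1\times\dots\times C^q$ be a product of closed convex sets, possibly unbounded. Suppose that, for unknown weights $\lambda_i\in(0,1]$ and some $x^*\in C$,

$$\sum_i\lambda_i\langle f_i(y),y_i-x_i^*\rangle\ge0\qquad\forall y\in C. \tag{10}$$

Put $\varphi^*_i(y)=(1-\lambda_i)y_i+\lambda_ix_i^*$. Then (A1) and (A3) are immediate. Also $\varphi^*(C)\subset C$ and

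$$\|P\varphi^*(y)\|\le(1-\min_i\lambda_i)\|Py\|+\|x^*\|,$$

which gives (A2). Weighted conditions of this kind appear for games in [5].

Condition (A) is strictly weaker than (10), even on a square. Let $C=[-1,1]^2$, let $g$ be any positive continuous function, and put

$$f(y)=g(y)\,(-y_2,\ y_1-y_2),\qquad\varphi^*(y)=(y_2,0).$$

Then $\varphi^*(C)\subset C$, $\Delta(\varphi^*)=1$, and $\langle f(y),y-\varphi^*(y)\rangle\equiv0$. Thus (A) holds.

On the other hand, divide the left side of (10) by $g(y)$ and average over the four vertices. The result is $-\lambda_2<0$ for every $x^*$. So (10) fails for all positive weights, and in particular there is no Minty solution.

## 6. Conclusion

For continuous mappings, the convergence conclusion of [2, Theorem 10] and [3] can be attained when the Minty solution is replaced by an unknown affine Minty map. For Hölder mappings, the same algorithm has polynomial oracle complexity.

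The results have the following limits. The cost is measured in exact real arithmetic, whereas [5] gives a bit-complexity bound for the Minty case. Rule D has polynomial oracle complexity, but our polynomial bound on arithmetic work needs Rule R. The rate concerns the residual, not the distance to the limit. We have neither optimized the exponents in (9) nor tested the method numerically.

We do not know whether Rule R can be derandomized in polynomial time, or whether (A2) can be weakened to $\varphi^*(C)\subset C$ for all unbounded sets.
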